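# REPLICATION VERSUS SAMPLE SIZE IN STOCHASTIC DISCRETE OPTIMIZATION: THE WORST CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how far the sample size of the sample average approximation method can be reduced by solving many independent sample problems, when the true optimal solution must be among the solutions obtained. Consider problems with a unique optimal solution, $m$ other feasible solutions, and condition number at most $\kappa$, where $\kappa$ is bounded away from zero. For every number of replications we determine the worst-case sample size to within a factor that tends to one as $m\to\infty$. It decreases from order $\kappa m$ to the threshold $\sqrt{m/(\kappa^{-1}-\log(1+\kappa^{-1}))}$, below which there are problems for which no sample yields the optimal solution. We extend the result to higher moments. We also determine the trade-off, up to absolute constants, for sparse binary problems whose cost is a Lipschitz function of a random resource use with bounded variance. For these problems one replication with a filtered sample does as well, in worst-case order, as unlimited replication.

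**Key words.** stochastic programming, discrete optimization, sample average approximation, replication, condition number, heavy tails

**AMS subject classifications.** 90C10, 90C15, 60E15

## 1. Introduction.

We are concerned with the problem

$$\min_{x\in\mathcal S}\{g(x):=\mathbb E\,G(x,W)\},\tag{1.1}$$

where $\mathcal S$ is finite and each $G(x,W)$ is integrable. The sample average approximation (SAA) method draws independent copies $W^1,\dots,W^N$ of $W$ and minimizes $\hat g_N(x):=N^{-1}\sum_jG(x,W^j)$.

Suppose that (1.1) has a unique optimal solution $x^*$. Let $x_1,\dots,x_m$ be the other feasible solutions, and put $H_i:=G(x_i,W)-G(x^*,W)$. Then $x^*$ is the unique SAA solution with probability

$$p(N):=P\Big(\sum_{j=1}^NH_i(W^j)>0\ \text{ for all } i\Big).$$

Kleywegt, Shapiro, and Homem-de-Mello [7, section 3.2] proposed compensating for a small $N$ by solving $M$ independent SAA problems. They also gave examples with three feasible solutions in which $p(N)=0$ for arbitrarily large $N$, and noted that the variances in these examples grow. Elsewhere in [7] the difficulty of a problem is measured by its exponential rate and its condition number,

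$$\gamma^*:=\min_i\Big\{-\log\inf_{t\ge0}\mathbb E\,e^{-tH_i}\Big\}\qquad\text{and}\qquad\max_i\frac{\mathrm{Var}[H_i]}{(\mathbb EH_i)^2}.$$

This suggests the following question. *For problems of given size and conditioning, how much sample size can replication replace?*

At least one of $M$ replications succeeds with probability greater than $1-\alpha$ if and only if $p(N)>e^{-L}$, where $L:=-\log(1-\alpha^{1/M})$. For fixed $\alpha$ we have $L=\log M+O(1)$, and $L=\infty$ represents unlimited replication. Given a class of problems, let $N^*(L)$ be the least positive integer such that $p(N)>e^{-L}$ for all $N\ge N^*(L)$ and all problems in the class. We obtain three answers.

1. For problems with $\gamma^*\ge\gamma$, the bound $1-p(N)\le me^{-N\gamma}$ of [7] is sharp within a factor $e$ for every $N\ge2$, all the way down to $p(N)=0$. In the worst case replication saves very little.

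2. For problems with condition number at most $\kappa$, we find $N^*(L)$ to within a factor $1+o(1)$ as $m\to\infty$, uniformly in $L$ and in $\kappa$ bounded away from zero. This is our main result. If $\kappa$ also tends to infinity, it reads
$$N^*(L)\sim\begin{cases}\kappa\,(m/L+L/2), & L\le\sqrt{2m},\\ \kappa\sqrt{2m}, & L\ge\sqrt{2m}.\end{cases}\tag{1.2}$$

3. Suppose that the feasible solutions lie in $\{0,1\}^k$ and have at most $s\le k/2$ ones, that the cost of $x$ is a 1-Lipschitz function of $W^Tx$, and that $\mathrm{Var}[W^Tx]\le\sigma^2$. For $\varepsilon\le\sigma$ and $L\ge1$, the worst-case sample size for $\varepsilon$-optimality has order $(\sigma/\varepsilon)^2\big(ks/(s+L)+\sqrt{ks}\big)$. If the mean and covariance of $W$ are known, a scenario filter attains the limiting order $(\sigma/\varepsilon)^2\sqrt{ks}$ in one replication, with probability at least $1/2$.

These results concern the generation of candidates. We do not count the effort of selecting the best candidate afterwards. Very large values of $M$ are impractical, but the lower bounds for $L=\infty$ apply to every method of choosing equally weighted scenarios.

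Replication was used to bound optimal values by Norkin, Pflug, and Ruszczyński [12] and by Mak, Morton, and Wood [10]. The condition number originates with Shapiro, Homem-de-Mello, and Kim [16]. Later analyses of a single SAA problem include Oliveira and Thompson [13] for heavy tails, Cheng et al. [5] for integer variables, and Yang and Yuan [17] for linear objectives. Qian et al. [14] showed that voting among replications turns polynomial error probabilities into exponential ones. Their guarantees take the failure probability of one replication as an input. Under a bound on the condition number alone, the standard estimate of that probability is Chebyshev's $\kappa m/N$, which says nothing for $N\le\kappa m$.

The case $L=\infty$ is an approximate Carathéodory problem, studied for bounded sets by Reis and Rothvoss [15], among others. Under a variance bound, the closest result we know is due to Hanneke et al. [6]. They proved that a finite data set of real numbers with variance $\sigma^2$ contains $N$ points, repetitions allowed, whose average is within $\sigma/\sqrt{2N-1}$ of the mean, and that this is sharp. This corresponds to $m=2$ with $H_1$ and $H_2$ of the form $c\pm X$, where $\mathbb EX=0$. Pairwise comparisons by medians of means (see [9]) identify $x^*$ from a number of observations logarithmic in $m$. The factor $\sqrt m$ in (1.2) is therefore a price paid for minimizing a sample average.

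The paper proceeds as follows. Section 2 proves the first two results. Section 3 draws consequences for algorithm design and complexity. Section 4 treats problems with a random resource use, and section 5 concludes.

## 2. Sample size results.

Any integrable variables $H_1,\dots,H_m$ with positive means arise from a problem (1.1): take $\mathcal S=\{0,e_1,\dots,e_m\}$ and $G(x,W)=\sum_iH_ix_i$. We therefore specify problems by these variables. The classes in this section consist of problems with a unique optimal solution and at most $m$ others.

The hard problems of this section share one structure. Let $W$ be uniform on $(0,1]$. Choose points $1=v_0>v_1>\cdots$, put $\theta_i:=v_{i-1}-v_i$, and for numbers $0\le z_i\le1\le J_i$ define

$$Z_i:=\begin{cases}z_i,&W\le v_i,\\ J_i,&v_i<W\le v_{i-1},\\ 0,&W>v_{i-1}.\end{cases}\tag{2.1}$$

We make $H_i$ a decreasing function of $Z_i$, in such a way that $x_i$ beats $x^*$ whenever the *largest* observation falls in $(v_i,v_{i-1}]$. If some observation exceeds $v_{i-1}$, then an earlier solution already beats $x^*$. Thus $x_i$ may be poor above $v_{i-1}$, and this allows its own interval to be longer.

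### 2.1. Problems with a given exponential rate.

PROPOSITION 2.1. *For every $\gamma>0$, $m\ge1$, and $N\ge2$ there is a problem with bounded costs and $\gamma^*\ge\gamma$ such that*

$$p(N)\le\big[1-me^{-N\gamma-1}\big]^+.$$

*Proof.* Let $b:=e^{-\gamma}$. We construct positive variables $Z_i$ with $\mathbb EZ_i\le b$ and put $H_i:=-\log Z_i$. Then $\mathbb EH_i>0$ by Jensen's inequality, and $\gamma^*\ge\gamma$.

Suppose that $v_{i-1}\ge b$. Define

$$v_i^N:=v_{i-1}^N-b^N/e,\qquad z_i:=(1-1/N)\,b/v_i,\qquad J_i:=z_i^{1-N}.$$

Since $v_i^N\ge(1-1/e)b^N>(1-1/N)^Nb^N$, we have $z_i<1$. Convexity gives $N\theta_iv_i^{N-1}\le b^N/e$. Together with $(1-1/N)^{N-1}>1/e$, this gives $\theta_iJ_i<b/N$, and hence $\theta_iJ_i+v_iz_i<b$. We can therefore increase $J_i$ slightly and replace the value $0$ in (2.1) by a small positive number. If the largest observation lies in $(v_i,v_{i-1}]$, then $\prod_jZ_i(W^j)\ge J_iz_i^{N-1}>1$, so $x_i$ beats $x^*$.

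If instead $v_{i-1}<b$, let $Z_i$ equal a constant in $(1,b/v_{i-1})$ on $(0,v_{i-1}]$ and a sufficiently small positive constant elsewhere, and stop. Then $x^*$ is beaten on every sample. If this does not happen for any $i\le m$, then $p(N)\le v_m^N=1-mb^N/e$. □

By [7, Proposition 2.2], one replication suffices when $N>\gamma^{-1}\log(m/\alpha)$. By Proposition 2.1, unlimited replication can fail when $2\le N\le\gamma^{-1}(\log m-1)$. The difference between these two bounds does not depend on $m$.

### 2.2. Problems with a given condition number.

We treat the condition number together with higher moments, by replacing the exponential in the definition of $\gamma^*$ with a power. Let $q\ge2$ and $b\in(0,1)$.

*Assumption* (A). For each $i$ there is $t_i>0$ such that $Z_i:=[1-t_iH_i]^+$ satisfies $\mathbb EZ_i^q\le b$.

If $H$ has positive mean and squared coefficient of variation $\vartheta^2$, then

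$$\min_{t>0}\mathbb E(1-tH)^2=\vartheta^2/(1+\vartheta^2).\tag{2.2}$$

Hence a problem with condition number at most $\kappa$ satisfies (A) with $q=2$ and $b=\kappa/(1+\kappa)$.

Put $r:=1/(q-1)$. For $u,v\in[b,1]$ define

$$\psi(u):=(b^{-r}-u^{-r})^{q-1},\qquad\Psi(v):=\int_v^1\psi(u)\,du,$$

and let $\Psi(v):=\Psi(b)$ for $0\le v<b$. The function $\psi^r$ is nonnegative, increasing, and concave. Thus $\psi(u)\ge\psi(1)\big((u-v)/(1-v)\big)^{q-1}$ for $b\le v\le u<1$, and

$$(1-v)\psi(1)/q\le\Psi(v)\le(1-v)\psi(1),\qquad b\le v\le1.\tag{2.3}$$

Since $r\le1$, we also have

$$rb^{-r}(1-b)\le\psi(1)^r\le b^{-r}(1-b).\tag{2.4}$$

For a finite sample size we need the variants

$$\psi_N(u):=\big(b^{-r}-(1-1/N)^{1+r}u^{-r}\big)^{q-1},\qquad\Psi_N(v):=\int_v^1\psi_N(u)\,du.$$

Write $\tau:=N(1-b)$. By (2.4) and the identity $1+r=qr$,

$$0\le\psi_N^r-\psi^r\le b^{-r}qr/N\le q\psi(1)^r/\tau.$$

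Minkowski's inequality in $L^{q-1}[v,1]$ and (2.3) then give

$$\Psi_N(v)\le(1+q^2/\tau)^{q-1}\,\Psi(v),\qquad b\le v\le1.\tag{2.5}$$

PROPOSITION 2.2. *Let $N\ge1$ and $v\in[b,1)$.*

(i) *If $m>N^q\Psi_N(v)$, then some problem satisfying* (A) *has $p(N)\le v^N$.*

(ii) *If $m>N^q\Psi_N(b)+1$, then in some problem satisfying* (A) *the solution $x^*$ is strictly beaten on every sample of size $N$.*

*For $q=2$ and $b=\kappa/(1+\kappa)$ these problems have condition number at most $\kappa$.*

*Proof.* For (i), choose $1=v_0>\dots>v_m=v$ so that the integral of $N^q\psi_N$ over each interval is at most one. Since $\psi_N$ is nondecreasing, $\theta_iN^q\psi_N(v_i)\le1$. In (2.1) take

$$z_i:=\big((1-1/N)\,b/v_i\big)^r,\qquad J_i:=N-(N-1)z_i=Nb^r\psi_N(v_i)^r.$$

Then $\theta_iJ_i^{q-1}\le b/N$ and $v_iz_i^{q-1}=b(N-1)/N$. Consequently

$$\mathbb EZ_i^q=\theta_iJ_i^q+v_iz_i^q\le\frac bN\big(J_i+(N-1)z_i\big)=b.$$

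If the largest observation lies in $(v_i,v_{i-1}]$, then $\sum_jZ_i(W^j)\ge J_i+(N-1)z_i=N$.

For (ii), use this construction with $v=b$ and $m-1$ intervals, and let $Z_m$ be the indicator of $(0,b]$. Then every sample satisfies $\sum_jZ_i(W^j)\ge N$ for some $i$.

The hypotheses are strict inequalities, so both constructions can be carried out with some $b'<b$ in place of $b$. Multiply the resulting variables by $(b/b')^{1/q}$, which makes the sums above strictly greater than $N$, and put $H_i:=1-Z_i$. The last assertion follows from (2.2). □

For $q=2$ and $b=\kappa/(1+\kappa)$,

$$N^2\Psi_N(b)=\frac{N^2}{\kappa}-(N-1)^2\log\Big(1+\frac1\kappa\Big)<\frac{N^2}{2\kappa^2}+\frac{2N}{\kappa}.$$

Thus there is a problem with condition number at most $\kappa$ for which every sample fails whenever

$$N\le\kappa\big(\sqrt{2(m+1)}-2\big).\tag{2.6}$$

### 2.3. Existence of successful samples.

For the converse we discard the scenarios that could decide the SAA problem on their own. Discarding scenarios changes the means of the $H_i$, and this may make further scenarios decisive. The next proposition shows that $\Psi$ accounts for this effect.

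PROPOSITION 2.3. *Suppose that* (A) *holds and that $m<n^q\Psi(v)$ for some real $n>0$ and $v\in[b,1)$. Then there is a set $\Omega$ of scenarios with $P(\Omega)>v$ such that, for every $i$,*

$$h_i:=1-\mathbb E[Z_i\mid\Omega]>0\qquad\text{and}\qquad Z_i\le1+nh_i\ \text{ almost surely on }\Omega.$$

*Proof.* Let $V_i:=\mathbb E([Z_i-1]^+)^q$ and $R:=\max_i([Z_i-1]^+)^q/V_i$, where terms with $V_i=0$ are taken to be zero. The quantile function $\rho$ of $R$ satisfies

$$\int_0^1\rho=\mathbb ER\le m<n^q\int_v^1\psi.$$

Hence $\rho(u_0)\le n^q\psi(u_0)$ for some $u_0\in(v,1)$. Let $\Omega:=\{R\le\rho(u_0)\}$ and $u:=P(\Omega)\ge u_0$. Then $R\le n^q\psi(u)$ on $\Omega$.

Fix $i$ and let $z:=\mathbb E[Z_i\mid\Omega]$. Jensen's inequality gives $uz^q\le b<u$, so $h_i=1-z>0$. Since $q\ge2$,

$$(a+y)^q\ge a^q+qa^{q-1}y+y^q\qquad\text{for }a,y\ge0,\tag{2.7}$$

as is seen by differentiating in $y$. By (2.7) and convexity,

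$$Z_i^q\ge z^q+qz^{q-1}(Z_i-z)+([Z_i-1]^+)^q.$$

Integrate this inequality over $\Omega$, and use $Z_i^q\ge([Z_i-1]^+)^q$ outside $\Omega$. The result is $b\ge uz^q+V_i$. On the other hand, Hölder's inequality gives

$$1=(h_i+z)^q\le\Big(\frac{h_i^q}{\psi(u)}+uz^q\Big)\big(\psi(u)^r+u^{-r}\big)^{q-1}=\frac1b\Big(\frac{h_i^q}{\psi(u)}+uz^q\Big).$$

Therefore $V_i\psi(u)\le h_i^q$. Almost surely on $\Omega$ it follows that $([Z_i-1]^+)^q\le V_iR\le(nh_i)^q$. □

It remains to control the combined effect of several observations. As is usual for heavy tails (see Nagaev [11]), we separate large terms from small ones.

For the small terms we use a form of Bennett's inequality [3]. Let $\zeta_j$ be finitely many independent variables with $\zeta_j\le B$, where $B>0$, and $\sum_j\mathbb E\zeta_j^2\le V$. Then for $a\ge1$ and $y>0$,

$$P\Big(\sum_j(\zeta_j-\mathbb E\zeta_j)\ge y\Big)\le a^{-y/B}e^{aV/B^2}.\tag{2.8}$$

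This follows from $e^{u\zeta}\le1+u\zeta+\zeta^2e^{uB}/B^2$, valid for $\zeta\le B$, with $u=(\log a)/B$.

For the large terms we use the Lovász local lemma [1, Lemma 5.1.1]. Suppose that $x\in(0,1)$, and that each of $\nu$ events has probability at most $x(1-x)^\Delta$ and is mutually independent of all but at most $\Delta$ of the others. Then with probability at least $(1-x)^\nu$ none of them occurs.

PROPOSITION 2.4. *Given $q\ge2$, $\beta\in(0,1)$, and $K>0$, there are constants $C$ and $t_0$ with the following property. Let $t\ge t_0$ and $m\le Kt^q$, and let $Y_1,\dots,Y_m$ be functions of $W$ such that*

$$\mathbb EY_i=1,\qquad Y_i\ge-(1-\beta)N,\qquad\mathbb EY_i^2\le N/t,\qquad\mathbb E([-Y_i]^+)^q\le(N/t)^{q-1}.$$

*Then all the sums $\sum_{j=1}^NY_i(W^j)$ are positive with probability at least $\exp(-Cmt^{2-2q})$.*

*Proof.* Take $t_0\ge1$, and put $\delta:=\beta/(2q)$ and $\lambda:=m\delta^{-2q}t^{2-2q}\le K\delta^{-2q}$. Let $A_i:=\{Y_i<-\delta N\}$. By Markov's inequality, $P(A_i)\le\delta^{-q}t^{1-q}/N$.

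For $j<l$, let $E_{jl}$ be the event that $W^j$ and $W^l$ lie in a common set $A_i$. Then $P(E_{jl})\le\lambda/N^2$. We have $N\ge t$ because $\mathbb EY_i^2\ge1$, so $N\ge8\lambda$ if $t_0$ is large. The local lemma now applies with $x=2\lambda/N^2$ and $\Delta=2N$. It shows that no $E_{jl}$ occurs with probability at least $(1-x)^{N^2/2}\ge e^{-2\lambda}$. In that case each $A_i$ contains at most one observation, and the observations in $A_i$ contribute at least $-(1-\beta)N$ to the $i$th sum.

The variable $Y_i\mathbf 1_{A_i^c}$ has mean at least one. Apply (2.8) to its negative, with $B=\delta N$, $V=N^2/t$, $a=t$, and $y=\beta N$. The observations outside $A_i$ contribute more than $(1-\beta)N$, except with probability at most $t^{-2q}e^{1/\delta^2}$.

Thus all the sums are positive with probability at least

$$e^{-2\lambda}-mt^{-2q}e^{1/\delta^2}\ge e^{-2\lambda}-\lambda t^{-2}e^{1/\delta^2}.$$

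Since $\lambda$ is bounded and $e^{-2\lambda}-e^{-3\lambda}\ge\lambda e^{-3\lambda}$, this is at least $e^{-3\lambda}$ when $t_0$ is large. □

### 2.4. Asymptotics of the required sample size.

For $L\in(0,\infty]$ and real $N>0$, let $F(N):=N^q\Psi(e^{-L/N})$. The function $y\mapsto\Psi(e^{-y})$ is concave and vanishes at zero. Hence $F(N)/N$ is nondecreasing, and there is a unique $\bar N>0$ such that

$$\bar N^q\,\Psi(e^{-L/\bar N})=m.\tag{2.9}$$

PROPOSITION 2.5. *Fix $q\ge2$ and $b_0\in(0,1)$. For the class of problems satisfying* (A),

$$N^*(L)/\bar N\to1\quad\text{as }m\to\infty,$$

*uniformly in $b\in[b_0,1)$ and $L\in(0,\infty]$. With $q=2$ and $b=\kappa/(1+\kappa)$, the same holds for the class of problems with condition number at most $\kappa$.*

*Proof.* For a given $N$ write $v:=\max\{b,e^{-L/N}\}$, $\Lambda:=N(1-v)$, and $\tau:=N(1-b)$. By (2.3) and (2.4),

$$F(N)=N^q\Psi(v)\le\Lambda\tau^{q-1}/b_0\le\tau^q/b_0.\tag{2.10}$$

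In particular $\bar N(1-b)\ge(b_0m)^{1/q}$. So $\tau\to\infty$ uniformly for all the sample sizes considered below. Fix $\eta\in(0,1)$.

First let $N:=\lfloor(1-\eta)\bar N\rfloor$. Then $F(N)\le(1-\eta)m$, and (2.5) gives $N^q\Psi_N(v)+1<m$ for large $m$. Apply Proposition 2.2(i) if $v>b$, and Proposition 2.2(ii) if $v=b$. In either case we obtain a problem with $p(N)\le e^{-L}$. Thus $N^*(L)>(1-\eta)\bar N$.

Now let $N\ge(1+\eta)\bar N$, so that $F(N)\ge(1+\eta)m$, and consider any problem satisfying (A). Choose $\beta\in(0,1)$ with $(1-\beta)^{q+1}(1+\eta)>1$, and put $v':=v+\beta(1-v)$. Since $\psi$ is increasing, $\Psi(v')\ge(1-\beta)\Psi(v)$. Proposition 2.3 therefore applies with $v'$ and $n=(1-\beta)N$. Let $\Omega$ and $h_i$ be as in that proposition, and put

$$u:=P(\Omega),\qquad Y_i:=(1-Z_i)/h_i,\qquad t:=\beta\tau/q^2.$$

We check the hypotheses of Proposition 2.4 for the conditional distribution given $\Omega$. The first two hold by construction. Since $u-b\ge\beta(1-b)$,

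$$1-qh_i\le(1-h_i)^q\le\mathbb E[Z_i^q\mid\Omega]\le b/u\le1-\beta(1-b),$$

and so $q/h_i\le N/t$. Let $\phi(z):=z^q-1-q(z-1)$ for $z\ge0$. Then $\mathbb E[\phi(Z_i)\mid\Omega]\le qh_i$. We have $\phi(z)\ge([z-1]^+)^q$ by (2.7). Taylor's formula also gives

$$\phi(z)=q(q-1)(z-1)^2\int_0^1(1-y)(1-y+yz)^{q-2}\,dy\ge(z-1)^2.$$

It follows that

$$\mathbb E[Y_i^2\mid\Omega]\le q/h_i\le N/t,\qquad\mathbb E\big[([-Y_i]^+)^q\mid\Omega\big]\le qh_i^{1-q}\le(N/t)^{q-1}.$$

Finally, (2.10) gives $m\le\Lambda\tau^{q-1}/b_0\le Kt^q$, where $K$ depends only on $q$, $b_0$, and $\beta$.

Suppose that the whole sample lies in $\Omega$. By Proposition 2.4, all the sums $\sum_jY_i(W^j)$ are positive with conditional probability at least $\exp(-C'\Lambda\tau^{1-q})$, where $C'$ depends only on $q$, $b_0$, and $\beta$. This exceeds $e^{-\beta\Lambda}$ for large $m$. Such a sample is successful because $t_iH_i\ge h_iY_i$. Since $\log u-\log v\ge u-v\ge\beta(1-v)$, we conclude that

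$$p(N)>u^Ne^{-\beta\Lambda}\ge v^N\ge e^{-L}.$$

Thus $N^*(L)\le(1+\eta)\bar N+1$.

The class defined by the condition number is contained in the class defined by (A), and it contains the problems of Proposition 2.2. Both bounds therefore apply to it. □

Equation (2.9) can be solved in three regimes.

*Unlimited replication.* For $L=\infty$ we have $\bar N=(m/\Psi(b))^{1/q}$. In terms of the condition number,

$$N^*(\infty)\sim\sqrt{\frac{m}{\kappa^{-1}-\log(1+\kappa^{-1})}}.\tag{2.11}$$

The transition is abrupt. For large $m$, some problem has $p(N)=0$ at $N=\lfloor(1-\eta)\bar N\rfloor$, while every problem has $p(N)>b^N$ for all $N\ge(1+\eta)\bar N$.

*Moderate replication.* If $L=o(m^{1/q})$, then $L/\bar N=o(1-b)$, and hence $\Psi(e^{-L/\bar N})\sim\psi(1)L/\bar N$. Therefore

$$N^*(L)\sim\Big(\frac{m}{\psi(1)L}\Big)^{1/(q-1)},\tag{2.12}$$

and for $q=2$ the right-hand side is $\kappa m/L$. For fixed $b$, unlimited replication lowers the exponent of $m$ from $1/(q-1)$ to $1/q$. In this sense it is worth exactly one additional moment.

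*Large condition numbers.* Let $q=2$ and $y_0:=\log(1+1/\kappa)$. Then $\Psi(e^{-y})=\int_0^y[e^{y_0-z}-1]^+dz$, so

$$F(N)=\big(1+O(1/\kappa)\big)\int_0^L[Ny_0-z]^+\,dz.$$

Solving $F(N)=m$ as $\kappa\to\infty$ gives (1.2).

## 3. Algorithm design.

We now apply these results to the choices that arise in an implementation.

### 3.1. Approximate solutions.

Let $x^*$ be any optimal solution, not necessarily unique. For $\varepsilon>0$, let $p_\varepsilon(N)$ be the probability that every SAA solution is $\varepsilon$-optimal for (1.1). Consider problems with $|\mathcal S|\le m+1$ and $\mathrm{Var}[G(x,W)-G(x^*,W)]\le\sigma^2$ for all $x$. Proposition 2.5 holds for this class, with $p_\varepsilon$ in place of $p$ and $\kappa=\sigma^2/\varepsilon^2$.

For the upper bound, retain only the $H_i$ whose means exceed $\varepsilon$. For the lower bound, apply Proposition 2.2 with a slightly smaller $\kappa$, as its strict hypotheses allow, and rescale each $H_i$ to have mean slightly greater than $\varepsilon$.

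### 3.2. Choice of the sample size.

Suppose that solving an SAA problem costs $N^a$. The expected work until the first success is then $N^a/p(N)$. For fixed $L$, (2.12) with $q=2$ bounds this work by $(1+o(1))(\kappa m/L)^ae^L$, which is smallest at $L=a$. The best such guarantee uses samples of size about $\kappa m/a$ and at most $e^a$ replications on average. For general $q$ the best value is $L=a/(q-1)$. Replication thus becomes less attractive as the tails become lighter.

### 3.3. Complexity.

It is suggested in [7, section 2.2], with a detailed analysis left open, that three conditions yield an $\varepsilon$-optimal solution in polynomial time with high probability. The feasible set should have at most exponential size, the variances should be polynomially bounded, and the SAA problem should be solvable in time polynomial in the input length and $N$.

The underlying sample size estimate holds for sufficiently small $\varepsilon$, and the admissible range depends on the problem. By (2.6) the estimate cannot be made uniform, even with replication. In fact the three conditions alone are unlikely to suffice for any algorithm.

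PROPOSITION 3.1. *There is a family of problems satisfying these three conditions, with $W$ easy to sample and $G$ easy to evaluate, for which no randomized polynomial-time algorithm finds a $\frac12$-optimal solution with probability at least $\frac12$, unless* NP = RP.

*Proof.* Take a Boolean formula in an even number $n\ge2$ of variables. Let $\mathcal S:=\{0,1\}\times\{0,1\}^n$, and let $W$ be uniform on $\{0,1\}^n$. Let $G((0,y),W)$ be $0$ if $y$ satisfies the formula and $1$ otherwise, and let

$$G((1,y),W):=2-2^{n/2}\,\mathbf 1\{W=y\}.$$

All costs have variance at most one, and $g(1,y)\ge3/2$. If the formula is satisfiable, every $\frac12$-optimal solution therefore gives a satisfying assignment.

If $N\le2^{n/2-1}$ and $y$ is a most frequent observation, then $\hat g_N(1,y)\le0$, and $(1,y)$ solves the SAA problem. For larger $N$ we have $|\mathcal S|<8N^2$, and enumeration solves it in polynomial time. □

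## 4. Problems with a random resource use.

The threshold (2.11) is enormous when $\mathcal S$ has exponential size. In this section we obtain a polynomial threshold for costs of the form

$$G(x,W)=\varphi_x(W^Tx),\tag{4.1}$$

where each $\varphi_x$ is 1-Lipschitz. After scaling, the knapsack and shortest path models of [7, section 4.1] have this form.

We assume that $\mathcal S\subset\{0,1\}^k$ and that each $x\in\mathcal S$ has at most $s$ ones, where $1\le s\le k/2$. We also assume that $W$ has finite second moments, that $\mathrm{Var}[W^Tx]\le\sigma^2$ on $\mathcal S$, and that $\bar\kappa:=\sigma^2/\varepsilon^2\ge1$. In this section $N^*(L)$ refers to this class and to the probability $p_\varepsilon$.

### 4.1. A scenario filter.

Write $W=\mathbb EW+AX$, where $X\in\mathbb R^d$, $d\le k$, $\mathbb EX=0$, and $\mathbb EXX^T=I$. Given independent draws $W^1,W^2,\dots$, put $y^j:=X^j/\sqrt N$. Fix an integer $\ell$ with $s\le\ell\le\sqrt{ks}$, and let $D:=k/\ell$.

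The following procedure is based on the barrier method of Batson, Spielman, and Srivastava [2]. Charikar, Steinhardt, and Valiant [4] used that method to extract a subsample of bounded covariance from heavy-tailed data.

SCENARIO FILTER.

1. Set $U_0:=DI$.
2. For $j=1,\dots,2N$, put $U_j':=U_{j-1}+(2/N)I$. If $(y^j)^T(U_j')^{-1}y^j\le1/2$, accept $W^j$ and set $U_j:=U_j'-y^j(y^j)^T$. Otherwise reject $W^j$ and set $U_j:=U_j'$.
3. Accept all later draws. Return the first $N$ accepted scenarios.

The filter uses the mean and covariance of $W$. It does not examine the feasible solutions or their costs.

PROPOSITION 4.1. *Under the assumptions of this section, let $N\ge20000\,\bar\kappa\,ks/\ell$.*

(i) *With probability at least $1/2$, every SAA solution for the filtered sample is $\varepsilon$-optimal.*

(ii) *For an ordinary sample, $p_\varepsilon(N)\ge e^{-8\ell}/4$.*

(iii) *If $\ell=s$, then $p_\varepsilon(N)\ge1/2$.*

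*Proof.* Put $T:=\sqrt{sD}$, $B:=T/s$, and $n:=N+16\ell\le2N$. Then $T^2\ge\ell\ge s$ and $|\mathcal S|\le(ek/s)^s\le(2D)^{2s}$.

Fix an optimal solution $x^*$. For $x\ne x^*$ let $\xi_j:=(g(x)-G(x,W^j))/(\sigma\sqrt N)$, and for $x=x^*$ use the opposite sign. The vector $a_x:=A^Tx/\sigma$ has norm at most one, and the Lipschitz property gives

$$\mathbb E\xi_j=0,\qquad\mathbb E\xi_j^2\le1/N,\qquad|\xi_j|\le|a_x^Ty^j|+N^{-1/2}.$$

Consider the following three sums over $j\le n$:

$$\sum\xi_j\mathbf 1\{|\xi_j|\le B\},\qquad\sum|\xi_j|\,\mathbf 1\{\ell^{-1/2}<|\xi_j|\le B\},\qquad\sum B\,\mathbf 1\{|\xi_j|>B\}.$$

Their means are at most $2/B$, $2\sqrt\ell$, and $2/B$, respectively, and hence at most $2T$. Apply (2.8) with $V=2$, $a=2D$, and $y=12T$. All three sums are at most $14T$ for every $x\in\mathcal S$, except with probability at most

$$3(2D)^{2s}(2D)^{-12s}e^{4s}<1/4.$$

Call this favorable event $\mathcal E$. On $\mathcal E$, for each $x$, at most $14s$ indices $j\le n$ have $|\xi_j|>B$.

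For a set $\mathcal I\subset\{1,\dots,n\}$ of size $N$, define

$$\Gamma(\mathcal I):=\max\Big\{\sum_{j\in\mathcal J}|a^Ty^j|:\ \|a\|\le1,\ \mathcal J\subset\mathcal I,\ |\mathcal J|\le14s\Big\}.$$

We obtain $\sum_{j\in\mathcal I}\xi_j$ from the first sum by removing the $16\ell$ indices outside $\mathcal I$ and adding the large terms inside $\mathcal I$. The second sum controls the removed terms whose absolute value exceeds $\ell^{-1/2}$. Hence on $\mathcal E$, for all $x$ and $\mathcal I$,

$$\sum_{j\in\mathcal I}\xi_j\le14T+(16\sqrt\ell+14T)+\Gamma(\mathcal I)+\frac{14s}{\sqrt N}\le45T+\Gamma(\mathcal I).\tag{4.2}$$

Suppose that $\mathcal E$ occurs and $\Gamma(\mathcal I)\le24T$. Since $69\sigma T/\sqrt N<\varepsilon/2$, the sample indexed by $\mathcal I$ then satisfies $\hat g_N(x^*)<g(x^*)+\varepsilon/2$ and $\hat g_N(x)>g(x)-\varepsilon/2$ for $x\ne x^*$. All its SAA solutions are therefore $\varepsilon$-optimal.

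(i) The acceptance rule keeps $U_j$ positive definite. By the Sherman–Morrison formula,

$$\operatorname{tr}U_j^{-1}\le\operatorname{tr}(U_j')^{-1}+2(y^j)^T(U_j')^{-2}y^j.$$

Given the earlier draws, the right-hand side has mean $\operatorname{tr}(U_j')^{-1}+(2/N)\operatorname{tr}(U_j')^{-2}$. This is at most $\operatorname{tr}U_{j-1}^{-1}$, because $(\lambda+\delta)^{-1}+\delta(\lambda+\delta)^{-2}\le\lambda^{-1}$ for $\lambda,\delta>0$. Thus $\mathbb E\operatorname{tr}U_j^{-1}\le d/D\le\ell$ for all $j\le 2N$.

By Markov's inequality each draw is rejected with probability at most $2\ell/N$. The expected number of rejections is therefore at most $4\ell$, and with probability at least $3/4$ there are at most $16\ell$. In that case the returned index set $\mathcal I$ lies in $\{1,\dots,n\}$. Since $U_{2N}$ is positive definite,

$$\sum_{j\in\mathcal I}y^j(y^j)^T\preceq(D+4)I\preceq5DI.$$

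The Cauchy–Schwarz inequality gives $\Gamma(\mathcal I)\le\sqrt{70}\,T$. Together with $P(\mathcal E)>3/4$, this proves (i).

(ii) Let $Q$ be the distribution of the filtered sample and $P^N$ that of an ordinary sample. Let $\nu_i$ be the number of draws after the $(i-1)$th acceptance, up to and including the $i$th. Let $\mathcal G_i$ be the $\sigma$-field generated by the first $i-1$ accepted scenarios.

Whether $\nu_i\ge l$ is determined before the $l$th of these draws is made. Summing over $l$, we see that the $i$th accepted scenario lies in a given set $E$ with conditional probability at most $\mathbb E[\nu_i\mid\mathcal G_i]\,P(W\in E)$. The chain rule for relative entropy now gives

$$\mathrm{KL}(Q\,\|\,P^N)\le\sum_{i=1}^N\mathbb E\log\mathbb E[\nu_i\mid\mathcal G_i]\le\sum_{i=1}^N(\mathbb E\nu_i-1)\le4\ell.$$

By (i), the successful samples have $Q$-probability at least $1/2$. The data processing inequality therefore gives $\mathrm{KL}(Q\,\|\,P^N)\ge\frac12\log(1/p_\varepsilon(N))-\log2$, and (ii) follows.

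(iii) Here $T=\sqrt k$. Take $\mathcal I=\{1,\dots,N\}$ and $\chi(z):=[\,|z|-k^{-1/2}]^+$, so that $\chi(z)\le\sqrt k\,z^2/4$. The function $\chi$ is 1-Lipschitz and vanishes at zero. The symmetrization and contraction inequalities [8, Lemma 6.3 and Theorem 4.12] give, with independent random signs,

$$\mathbb E\sup_{\|a\|\le1}\Big|\sum_{j\le N}\big(\chi(a^Ty^j)-\mathbb E\chi(a^Ty^j)\big)\Big|\le4\,\mathbb E\Big\|\sum_{j\le N}\pm y^j\Big\|\le4\sqrt k.$$

Thus $\sup_a\sum_j\chi(a^Ty^j)$ has mean at most $17\sqrt k/4$. With probability at least $3/4$ it is at most $17\sqrt k$, and then $\Gamma(\mathcal I)\le14s/\sqrt k+17\sqrt k\le24T$. This proves (iii). □

### 4.2. The required sample size.

PROPOSITION 4.2. *There are absolute constants $c,C>0$ such that, under the assumptions of this section and for all $L\in[1,\infty]$,*

$$c\,\bar\kappa\Big(\frac{ks}{s+L}+\sqrt{ks}\Big)\le N^*(L)\le C\,\bar\kappa\Big(\frac{ks}{s+L}+\sqrt{ks}\Big).$$

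*Moreover, if $N\le\bar\kappa\sqrt{ks}/16$, then there is a problem in the class for which no sample of size $N$ has an $\varepsilon$-optimal SAA solution.*

*Proof.* For $L<10s$ the upper bound follows from Proposition 4.1(iii). For $L\ge10s$ it follows from Proposition 4.1(ii) with $\ell:=\lfloor\min\{L/10,\sqrt{ks}\}\rfloor$, since $e^{-8\ell}/4>e^{-L}$.

For the lower bound we may scale so that $\varepsilon=s/2$. Form $s$ disjoint blocks of $m_0:=\lfloor k/s\rfloor\ge2$ coordinates, and set any remaining coordinates of $W$ to zero. Let $\mathcal S$ consist of the origin and the vectors that select exactly one coordinate from each block, and let $G(x,W):=W^Tx$.

The blocks of $W$ will be independent. Each of their coordinates will have mean at least one and variance at most $\kappa_1:=\bar\kappa s/4$. Then $\mathrm{Var}[W^Tx]\le s\kappa_1=\sigma^2$, and the origin is the only $\varepsilon$-optimal solution.

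Suppose first that $N\le\bar\kappa\sqrt{ks}/16=\kappa_1\sqrt{k/s}/4$. Since $m_0\ge2$,

$$\sqrt{2(m_0+1)}-2\ge\tfrac14\sqrt{m_0+1}\ge\tfrac14\sqrt{k/s}.$$

So (2.6) holds with $\kappa_1$ and $m_0$. Let each block consist of the corresponding variables $H_i$, scaled to have mean one. On every sample each block has a coordinate with negative average, and so the origin is never an SAA solution.

For larger $N$ we have $N>\kappa_1/4$. Let the coordinates in the blocks be independent, equal to $2-4N$ with probability $\theta:=\kappa_1/(16N^2)$ and to $2$ otherwise. They have the required means and variances. The smallest sample average in a block is $2$ if the value $2-4N$ never occurs in that block, and at most $-2$ otherwise. Success therefore requires at least $s/2$ blocks in which this value never occurs. Since $m_0s\ge k/2$,

$$p_\varepsilon(N)\le2^se^{-\theta Nm_0s/2}\le\exp\Big(s-\frac{\bar\kappa ks}{256N}\Big).$$

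This is at most $e^{-L}$ when $N\le\bar\kappa ks/(256(s+L))$. The two cases together give the lower bound. □

In the worst case, then, $e^{O(s)}$ replications reduce the sample size by at most a constant factor. Reaching the limiting order $\bar\kappa\sqrt{ks}$ takes $e^{\Theta(\sqrt{ks})}$ replications when $k/s$ is large. The filter with $\ell=\lfloor\sqrt{ks}\rfloor$ reaches that order with $\lceil\log_2(1/\alpha)\rceil$ replications at confidence $1-\alpha$. By the last assertion of Proposition 4.2, no method of choosing equally weighted scenarios improves on it by more than a constant factor over the whole class.

## 5. Conclusion.

We determined how much sample size can be replaced by replication in the worst case. When only the exponential rate is prescribed, the estimate of [7] for one replication is nearly necessary for any number of them. When the condition number is prescribed, the required sample size first decreases in inverse proportion to the logarithm of the number of replications and then stops at the threshold (2.11). The same family of problems gives both lower bounds. For sparse problems with a random resource use, filtering the scenarios achieves the worst-case order of unlimited replication.

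Several issues remain. Proposition 2.5 is asymptotic, and its proof gives no useful rate of convergence. We have not treated moments of order less than two. The constants in section 4 are far too large for practical use, and the numerical behavior of the filter has not been studied.
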